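# Decoding of digitized, jittered spike trains from the spike counts of a persistently active random neural network of nearly minimal size

Claude

*Autonomous unpublished manuscript*

*Short title:* Spike timing from spike counts

## Abstract

**Auditory neurons convey information through the timing of their spikes. Reichenbach and Hudspeth showed that a sparse random network with delays and coincidence detection converts one feature of a spike train, its period, into a pattern of activity. How much of the remaining timing survives? Here we prove that the spike counts of this network, under its full event-driven dynamics, determine all $L$ intervals of the input in their correct order. We assume that the intervals are noisy, that they lie in a suitable band narrower than the coincidence window, and that the network remains active; we prove the last condition for sufficiently large connectivity. For intervals digitized with order $\log L$ bits, $L^{1+\varepsilon}$ neurons suffice for every $\varepsilon>0$, and the largest error vanishes as a power of $L$. No network of $o(L)$ neurons can achieve this. For real-valued intervals $L^{2+\varepsilon}$ neurons suffice, and $L^{4+\varepsilon}$ permit decoding in polynomial time.**

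## Author Summary

A neuron can signal through when it fires or through how often it fires. Counting spikes appears to erase their timing, and especially the order of events that lie far apart.

We show that a randomly wired network can preserve this information in its counts. Short chains of neurons, which arise by chance, count brief sequences of intervals. Noise makes each sequence unique, so the sequences can be joined like overlapping fragments of DNA. For long, digitized trains whose intervals vary moderately, and provided that activity persists, the required number of neurons grows only slightly faster than the number of input spikes.

## Introduction

A low-frequency tone evokes spikes in the auditory nerve that are locked to its phase. An ideal observer of these spikes could resolve frequency with an error that falls as the $-3/2$ power of the tone's duration [1]. To use such information, however, a nervous system must convert it into a form that other neurons can read.

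Reichenbach and Hudspeth proposed that a random network performs this conversion [2]. Its connections impose delays of about one stimulus period, and its neurons fire when two spikes nearly coincide. Simulations and an analytical approximation showed that the set of active neurons identifies the period, with a resolution proportional to $L^{-1/2}$ after $L$ cycles. The authors suggested that further statistics of the response might improve the resolution, and connected their model to the general question of timing codes and rate codes.

Related work does not settle how much timing such a network retains. The theory of liquid state machines takes the separation of distinct inputs as a hypothesis [3]. Memory that grows in proportion to network size is known for linear networks with orthogonal connectivity [4,5], whereas the instantaneous state of a highly connected random network forgets quickly [6]. In feedforward networks of leak-free integrators, spike counts can be entirely blind to timing [7]. The closest study is that of Marzi, Hespanha, and Madhow [8], who built on polychronization [9]. They counted spikes in a random network of coincidence detectors with delays, driven by fibers that each fire once. Their simulations and approximations indicate that the counts resemble a good random code, but do not prove that the input can be recovered.

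Here we prove a recovery theorem for the network of reference [2], with an optimal exponent for its size. The proof allows coincidences between internal spikes, refractoriness, and the accumulation of delays along paths. It requires neither stability of the dynamics nor fine tuning of the connectivity.

## Results

Consider $N$ neurons that receive on average $C$ random connections each, with delays uniform in $[t_{\min},t_{\max}]$. All receive the same external spikes at times $0=u_0<u_1<\dots<u_L$, and all fire at time zero. Thereafter a neuron fires when two spikes arrive within a time $\tau$, subject to a refractory period $r$ (Methods). We assume throughout that

$$\tau<r\le t_{\min},\qquad t_{\max}>2t_{\min}, \tag{1}$$

and that the intervals $I_n=u_n-u_{n-1}$ lie in a fixed band $[\alpha,\beta]$ with

$$t_{\min}+\tau<\alpha<\beta<\tau+\min(\alpha,t_{\max}). \tag{2}$$

The values in reference [2] are $\tau=0.6$ ms, $r=t_{\min}=1.2$ ms, and $t_{\max}=2.8$ ms. They satisfy Equation 1 and admit, for example, the band from 1.81 ms to 2.39 ms.

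The activity pattern $\mathbf K(u)$ lists the number of spikes that each neuron fires during the fixed period $[0,\beta L+\tau]$. The relative Hamming distance $d(\mathbf K,\mathbf K')$ is the fraction of neurons whose counts differ between two patterns.

A network that falls silent cannot record later input. We therefore fix $\gamma>0$ and call a train *sustaining* if, for every $n\ge1$, at least $\gamma N$ neurons fire during

$$J_n=[u_n-t_{\max},\,u_n-t_{\min}]. \tag{3}$$

A train has *$B$ bits* if each $I_n-\alpha$ is a multiple of $2^{-B}(\beta-\alpha)$. A random train is *noisy* if the density of each interval, conditional on the earlier ones, is at most a constant $\Lambda$. Renewal trains with bounded interval density are noisy, as are fixed trains perturbed by independent jitter of bounded density.

Finally, a train is *regular* if its short runs of intervals neither nearly repeat nor cluster. The precise definition depends on the exponent $\varepsilon$ below and appears in the Methods, where we also fix the unit of time. Noisy trains are regular with probability tending to one (Lemma 1).

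How different must the patterns of two different trains be? Our main result bounds every timing difference by the distance between the patterns.

**Theorem 1.** *Fix $C,\gamma,\varepsilon>0$, and let $N$ and $B\ge1$ depend on $L$. With probability tending to one as $L\to\infty$, the network has the following property. For all regular $B$-bit trains $u$ and $u'$ of which $u$ is sustaining,*

$$\max_{1\le n\le L}|I_n-I_n'|\;\le\;L^{\varepsilon}\left[d\big(\mathbf K(u),\mathbf K(u')\big)+\frac{BL}{N}\right]. \tag{4}$$

One network thus serves all these trains simultaneously. The code also tolerates errors. If a fraction $f$ of the counts is corrupted arbitrarily, the regular $B$-bit train with the nearest pattern errs by at most $L^\varepsilon(2f+BL/N)$ in each interval.

**Theorem 2.** *Fix $C,\gamma,\varepsilon>0$ and let $N$ grow at most polynomially in $L$. Let the input be noisy and independent of the network. There is a decoder, which knows the network and observes only the counts, with the following property. The probability that the presented train is sustaining and some interval is decoded with error greater than $E$ tends to zero, where*

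*(a) $E=BL^{1+\varepsilon}/N$ if the intervals are rounded to $B\ge2\log_2L$ bits before presentation;*

*(b) $E=L^{2+\varepsilon}/N$ without rounding;*

*(c) $E=L^{2+\varepsilon}/\sqrt N$ without rounding, for a decoder that runs in polynomial time.*

When does activity persist? The simulations in reference [2] show persistent activity at $C\approx1.85$. We prove persistence at larger connectivity, for which the two theorems then need no assumption on the dynamics.

**Proposition 3.** *There is a constant $C_0$ such that, for fixed $C\ge C_0$ and with probability tending to one as $N\to\infty$, all trains with intervals in $[\alpha,\beta]$ are sustaining with $\gamma=1/2$.*

Could far fewer neurons suffice? Let the intervals be independent and uniform, with or without the rounding of Theorem 2a, and fix $0<\nu\le1$. For a suitable constant $c$, a given guess lies within $L^{-\nu}$ of every interval with probability at most $(cL^{-\nu})^L$. Any $N$ neurons with refractory period $r$ produce at most $(cL)^N$ patterns. A decoder therefore succeeds with probability at most $(cL)^N(cL^{-\nu})^L$, so reliable decoding requires

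$$N\ge(\nu-o(1))\,L, \tag{5}$$

whatever the wiring and the neuronal model. With $B=\lceil2\log_2L\rceil$, Theorem 2a gives a polynomially small error as soon as $N$ is any fixed power of $L$ above the first. The exponent one is hence optimal.

Frequency decoding is a special case. Let $I_n=T+\xi_n-\xi_{n-1}$, in which the jitters $\xi_n$ are independent and identically distributed, have bounded density and standard deviation $s$, and keep the intervals in the band. The least-squares estimate of $T$ from the spike times has an asymptotically Gaussian error with standard deviation

$$\Delta T\sim\sqrt{12}\;s\,L^{-3/2}, \tag{6}$$

which equals the Cramér–Rao bound for Gaussian jitter of the same variance. This estimate is a mean of the intervals with positive weights proportional to $n(L+1-n)$. Inserting the decoded intervals changes it by at most $E$ plus any rounding error. An active network therefore attains Equation 6 with $N=L^{5/2+2\varepsilon}$ for $B=\lceil2\log_2L\rceil$, and with $N=L^{7/2+2\varepsilon}$ without rounding.

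The proofs appear in the Supplementary Methods and rest on three observations. First, the network contains order $N$ short chains, each of which counts the runs of $k$ intervals that fall below $k$ random thresholds. Second, if two regular trains give the same count for most thresholds, then *every* run in one has a close match in the other. Third, overlapping runs can be assembled in only one order.

The second observation is the central step (Lemma 4). Isolating one run among $L$ directly would cost a further power of $L$ in network size, whereas our argument costs only $L^\varepsilon$.

## Discussion

Under the stated assumptions a random network converts a timing code into a rate code at nearly the smallest possible size. The conversion uses neither learning nor long delay lines. Each chain spans a bounded number of cycles, yet the counts establish the order of events across the whole stimulus. Noise is useful here because it gives each part of the train a unique label.

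Several ideas in the proof have precedents. Assembly from overlapping runs comes from sequencing by hybridization [10,11], and the union bound over candidate trains is the Occam argument of learning theory [12]. The removal of bad slices in Lemma 4 resembles the testing of product codes [13], and the isolation of a point resembles the unique-neighbor argument for expander codes [14]. We know of no earlier version of the lemma itself.

The results are asymptotic. Their constants are very large, so they make no numerical prediction for a network of a thousand neurons. The decoders in Theorems 2a and 2b search exhaustively; they show that the information is present, not that a brain extracts it. We assume exact delays and one shared input train, and Equation 2 excludes skipped cycles and unbounded Gaussian jitter. We also use full spike counts, whereas reference [2] reduces each count to one bit.

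It remains open whether that binary pattern also determines the train, and whether nearly linear size suffices for real-valued intervals or for fast decoding.

## Methods

Each ordered pair of distinct neurons is connected independently with probability $C/(N-1)$. The delays are independent and uniform in $[t_{\min},t_{\max}]$, a range of width $W$. Every neuron fires at time zero. It fires at a later time $y$ exactly when a spike arrives at $y$, another has arrived in $[y-\tau,y]$, and the neuron has not fired in $(y-r,y)$. Either spike may be external or internal. This is the rule of reference [2], with the convention that spikes arriving during the refractory period still count toward a coincidence.

By Equation 2 we may choose $\mu>0$ with

$$t_{\min}+\tau\le\alpha-\mu,\qquad \beta+2\mu\le\tau+\min(\alpha,t_{\max}). \tag{7}$$

We take the length of $A=[\alpha-\mu,\beta+\mu]$ as the unit of time. Given $\varepsilon$, fix an integer $k\ge40$ so large that $q=\lceil5\ln(36k^2)\rceil$ satisfies $12(q+4)\le\varepsilon k$. Set

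$$\rho=L^{-6/k},\qquad\text{so that}\qquad \rho^{q+4}\ge L^{-\varepsilon/2}. \tag{8}$$

Constants may depend on all fixed parameters but not on $L$, $N$, $B$, or the train. We always take $L$ sufficiently large.

Put $I_n=-\infty$ for $n\le0$. The *words* of a train are

$$x_n=(I_{n+1},\dots,I_{n+k}),\qquad -k\le n\le L-k,$$

and those with $n\ge0$ are *complete*. A train is *regular* if it has two properties.

**(R1)** Two words with different indices have at most $k/2$ coordinates in which both are finite and differ by at most $2\rho$.

**(R2)** Take any $\sigma\ge1$ complete words whose indices agree modulo $k$, and any coordinate $j$. In some coordinate $i\ne j$ these words occupy at least $\sigma/2$ of the bins $[g\rho/\sigma,(g+1)\rho/\sigma)$, $g\in\mathbb Z$.

We use two standard inequalities [15,16]. By Chernoff's bound, a binomial or hypergeometric variable with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. Bernstein's bound concerns the average of $m$ independent copies of a variable $X$ with $|X|\le X_0$ and $\mathbb EX^2\le v$. This average differs from its mean by more than $\sqrt{2v\lambda/m}+2X_0\lambda/m$ with probability at most $2e^{-\lambda}$.

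## Supplementary Methods

### Regularity of noisy trains

**Lemma 1.** *A noisy train is regular with probability tending to one, as is its rounding to $B\ge2\log_2L$ bits.*

*Proof.* Rounding moves an interval by at most $L^{-2}\le\rho/L$. In either case, therefore, an interval falls in a given range of length $w\ge\rho/L$ with conditional probability at most $3\Lambda w$.

For (R1), fix $n<n'$ and reveal the intervals in temporal order. Each condition $|I_{n'+i}-I_{n+i}|\le2\rho$ has conditional probability at most $12\Lambda\rho$. Hence (R1) fails with probability at most

$$(L+1)^2\,2^k(12\Lambda\rho)^{k/2}=O(1/L).$$

The words in (R2) involve $k\sigma$ distinct intervals. Call an interval a repeat if it falls in a bin already occupied in its coordinate. This has conditional probability at most $3\Lambda\rho$. Failure of (R2) requires at least $(k-1)\sigma/2$ repeats. Summing over the choices of words and of repeats bounds the probability by

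$$\sum_{\sigma\ge1}\left[2^kL\,(3\Lambda\rho)^{(k-1)/2}\right]^\sigma=O(1/L).\qquad\square$$

### Analytical computation of the spike counts in chains

Let $V_0$ comprise the first $\lceil N/2\rceil$ neurons and $V_1$ the rest. Put $\ell=\lceil\tau/\mu\rceil$, and call $t+\tau$ the *threshold* of a connection with delay $t$.

A *chain* is a sequence of distinct neurons $v_0,\dots,v_{\ell+k}$ in $V_1$ that meets two conditions:

- The only connections touching these neurons are $v_0\to v_1\to\dots\to v_{\ell+k}$ and one connection into $v_0$ from a *source* in $V_0$.
- The first $\ell$ connections along the path have thresholds in $[\beta,\beta+\mu]$, and the last $k$ have thresholds $a=(a_1,\dots,a_k)\in A^k$.

A chain's *feed* consists of its source, the delay from the source, and its first $\ell$ thresholds. The network's *frame* consists of the list of chains together with all connections and delays among the other neurons. Because chains have no outputs, the frame determines the response of $V_0$ to every train.

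**Lemma 2.** *There is a constant $c_0>0$ such that the number $m$ of chains is at least $c_0N$ with probability tending to one as $N\to\infty$. Given the frame, all feeds and vectors $a$ are independent and uniformly distributed.*

*Proof.* There are $(1+o(1))(N/2)^{\ell+k+1}$ candidate sequences. Each is a chain with probability asymptotic to a positive constant times $N^{-\ell-k}$. Distinct chains are disjoint because they are components of the graph induced on $V_1$.

Two disjoint candidates share only the requirement that no connection join them. Their joint probability is thus $1+O(1/N)$ times the product of their probabilities, and Chebyshev's inequality gives the first claim.

Reassigning feeds and thresholds within their allowed ranges preserves both the frame and the probability density of the network. This gives the second claim. $\square$

Call a train *supported* if at least $\gamma N/4$ neurons of $V_0$ fire in each $J_n$. This property depends only on the frame. For a fixed train, symmetry makes the set of neurons that fire in $J_n$ uniformly distributed given its size. Chernoff's bound then yields

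$$\Pr(u\text{ is sustaining but not supported})\le Le^{-\gamma N/16}. \tag{S1}$$

**Lemma 3.** *For each train and feed there is a set $H\subseteq\{0,\dots,L-k\}$ such that the chain's last neuron has the count*

$$F_H(a)=\sum_{n\in H\cup\{-k,\dots,-1\}}\mathbf 1\{x_n\le a\}, \tag{S2}$$

*in which the inequality is coordinatewise. For a supported train, each $n\in\{0,\dots,L-k\}$ belongs to $H$ with probability at least $\gamma_1=\gamma\tau/(4W)$ over the feed.*

*Proof.* A chain neuron has one internal input, whose spikes are at least $r>\tau$ apart. Every coincidence therefore involves one internal and one external spike. The windows $[u_n-\tau,u_n+\tau]$ are disjoint because $\alpha>2\tau$.

For $n\ge1$ the neuron fires in cycle $n$ exactly when an internal spike arrives in the $n$th window. It then fires once, with a lag in $[0,\tau]$ after $u_n$. Refractoriness from the preceding cycle has expired because $\alpha>\tau+r$.

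Suppose that a chain neuron fires in cycle $n<L$ with lag $\lambda$. If its outgoing threshold lies in $[\beta,\beta+\mu]$, Equation 7 places the arrival in $[u_{n+1}-\tau,\,u_{n+1}+\lambda-\mu]$. The next neuron then fires in cycle $n+1$ with lag at most $\max(0,\lambda-\mu)$. Hence $v_\ell$ always fires with zero lag. It fires in cycle $n$ if $n\le\ell$, owing to the spikes at time zero, and otherwise exactly if $v_0$ fired in cycle $n-\ell$. Let $H$ contain those of its firing cycles that are at most $L-k$.

A spike sent at $u_n$ through a connection with threshold $a_j\in A$ arrives after $u_n+\tau$ and before $u_{n+1}$. It elicits a spike, at $u_{n+1}$, exactly when $I_{n+1}\le a_j$. Spikes sent in cycle $L$ elicit nothing. The spikes of $v_\ell$ thus give the terms with $n\in H$ in Equation S2, and the initial spike of $v_{\ell+j}$ gives the term $n=-j$.

For a supported train the source fires in $J_n$ with probability at least $\gamma/4$. The delays that carry this spike into the $n$th window form a range of length at least $\tau$. Thus $v_0$ fires in each cycle with probability at least $\gamma_1$. $\square$

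### Analytical comparison of two counting functions

**Lemma 4.** *Let $u$ and $u'$ be regular and let $H,H'\subseteq\{0,\dots,L-k\}$ be arbitrary. Let $D=F_H-F'_{H'}$ be the difference of the corresponding functions in Equation S2. Suppose that $\{a\in A^k:D(a)\neq0\}$ has volume at most $\eta$, where $0<\eta\le\rho^{q+4}$. Then for every $n\in H$ there is $n'\in H'$ with*

$$\|x_n-x'_{n'}\|_\infty\le b:=\eta\rho^{-q-2}. \tag{S3}$$

*Proof.* Regard the words that enter $D$ as distinct points, with sign $+1$ for $u$ and $-1$ for $u'$. There are $2k$ incomplete points.

*Step 1: cancellation.* Call $g\in A$ *good* for coordinate $j$ if the part of the slice $a_j=g$ on which $D\ne0$ has $(k-1)$-dimensional volume at most $\rho^{q+2}$. By Markov's inequality the bad values in each coordinate have measure at most $b\le\rho^2$. In particular, good values exist below $\alpha$ and above $\beta$.

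Call points $z,z'$ *$j$-equivalent* if $\mathbf 1\{z_j\le g\}=\mathbf 1\{z'_j\le g\}$ for every $g$ that is good for $j$. Complete points that are $j$-equivalent differ by at most $b$ in coordinate $j$. A complete and an incomplete point are never 1-equivalent.

Call two points *near* in a coordinate if both entries are finite and differ by at most $\rho$. Call them *partners* if they are near in more than $3k/4$ coordinates. By (R1), partners have opposite signs. Each point has at most one partner, because two would lie within $2\rho$ of each other in more than $k/2$ coordinates.

Delete every pair of partners that are equivalent in all coordinates. This leaves $D(a)$ unchanged whenever all coordinates of $a$ are good. Let $U$ be the set of complete points that remain. If $U$ is empty the lemma follows, so suppose that it is not.

*Step 2: a slab with many unpaired points.* Label each $z\in U$ with a coordinate in which it is not equivalent to its partner, or with any coordinate if it has no partner. Some label $j$ occurs at least $|U|/k$ times.

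Partition all remaining points into $j$-equivalence classes. By averaging, some class $V$ meets $U$ and contains at least $|V\cap U|/k$ points labeled $j$. Among these choose a largest subset $S$ with a common sign and a common index modulo $k$, and put $\sigma=|S|\ge1$. Then

$$|V|\le2k^2\sigma+2k\le3k^2\sigma, \tag{S4}$$

and no point of $S$ has a partner in $V$. Good values separate neighboring classes and exist at both ends of $A$. There are therefore good values $g^-<g^+$ such that $V$ comprises exactly the remaining points with $g^-<z_j\le g^+$.

*Step 3: isolation through few coordinates.* By (R2), in some coordinate $i\ne j$ the set $S$ occupies at least $\sigma/2$ bins of width $\rho/\sigma$. Call an occupied bin together with its two neighbors a *triple*. Each point of $V$ lies in at most three triples. By Equation S4, fewer than $\sigma/4$ triples contain more than $36k^2$ points of $V$. Choose one point of $S$ from the central bin of each other triple. The chosen points form a set $Z$ with $|Z|\ge\sigma/4$.

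Fix $z\in Z$. Every other point of V in its triple is not its partner. Each such point therefore fails to be near $z$ in at least $k/4-2\ge k/5$ coordinates other than $i$ and $j$. For any collection of these points, some such coordinate separates at least a fifth of them from $z$.

We choose coordinates greedily in this way. Because $36k^2(4/5)^q<1$, we obtain a set $Q(z)$ of at most $q$ coordinates such that each of the points fails to be near $z$ in at least one of them.

*Step 4: a random box.* Draw $z$ uniformly from $Z$. Given $z$, draw independent endpoints for a box $\prod_l(a_l^-,a_l^+]$ as follows:

- In coordinate $j$, use $g^-$ and $g^+$.
- In coordinate $i$, draw the endpoints uniformly from the bins to the left and right of the bin of $z$.
- For $l\in Q(z)$, draw them uniformly from $(z_l-\rho,z_l)$ and $(z_l,z_l+\rho)$.
- In every other coordinate, take $a_l^-=-\infty$ and draw $a_l^+$ uniformly from $[\beta,\beta+\mu]$.

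All finite endpoints lie in $A$ because $2\rho<\mu$. The box contains $z$ and no other remaining point. If all its finite endpoints are good, inclusion and exclusion shows that the alternating sum of $D$ over its finite corners is $\pm1$. In every outcome, therefore, either an endpoint is bad or $D$ is nonzero at a corner.

We now bound the probabilities of these two events. The points of $Z$ occupy different bins, so each endpoint in coordinate $i$ has density at most $\sigma/(\rho|Z|)\le4/\rho$. The other random endpoints have conditional density at most $1/\rho$. A bad endpoint thus occurs with probability at most $8kb/\rho\le8k\rho$.

There are at most $2^{q+2}$ finite corners, indexed by their choices of lower or upper endpoints. Each lies in one of the two good slices $a_j=g^\pm$. For a fixed choice, the corner's $i$th coordinate determines $z$, so its density within the slice is at most $4\rho^{-1}\rho^{-q}\mu^{-k}$. Hence $D$ is nonzero there with probability at most $4\rho\mu^{-k}$.

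Together these bounds give $1\le8k\rho+2^{q+4}\mu^{-k}\rho$, which is false for large $L$. $\square$

### Analytical bound on pattern distances

*Proof of Theorem 1.* Intervals differ by less than one unit, so Equation 4 is trivial unless $N\ge BL^{1+\varepsilon}$. Assume this inequality. There are at most $e^{2BL}=e^{o(N)}$ trains with $B$ bits. By Lemma 2 and Equation S1, with probability tending to one we have $m\ge c_0N$ and every sustaining $B$-bit train is supported.

Condition on the frame. Let $p(u,u')$ be the probability that the last neuron of a random chain has different counts under $u$ and $u'$. The number of chains in which this happens is binomial with mean $mp$, and it is at most $Nd(\mathbf K(u),\mathbf K(u'))$.

If $mp\ge40BL$, this number falls below $mp/2$ with probability at most $e^{-5BL}$. A union bound shows that, except with probability $e^{-BL}$, all pairs satisfy

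$$p(u,u')\le\frac{40}{c_0}\,\delta,\qquad \delta=d\big(\mathbf K(u),\mathbf K(u')\big)+\frac{BL}{N}. \tag{S5}$$

Now let $u$ and $u'$ be regular and let $u$ be sustaining. We may assume that $\delta<L^{-\varepsilon}$. Then $\eta=40\delta/(c_0\gamma_1)$ is at most $\rho^{q+4}$ by Equation 8.

Fix $n\in\{0,\dots,L-k\}$. By Lemma 3, the feeds for which $n\in H$ under $u$ have probability at least $\gamma_1$. By Equation S5, for at least one of these feeds the two counts differ on a set of thresholds of volume at most $\eta$. Lemma 4 supplies $\pi(n)\in\{0,\dots,L-k\}$ with

$$\|x_n-x'_{\pi(n)}\|_\infty\le\eta\rho^{-q-2}\le\min(\rho,\,L^\varepsilon\delta). \tag{S6}$$

The words $x_n$ and $x_{n+1}$ share $k-1$ intervals. The words $x'_{\pi(n)}$ and $x'_{\pi(n+1)-1}$ therefore agree within $2\rho$ in their last $k-1$ coordinates, all of which are finite. Property (R1) forces $\pi(n+1)=\pi(n)+1$. Because $\pi$ maps $\{0,\dots,L-k\}$ into itself, it is the identity. Equation S6 now gives Equation 4. $\square$

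### Construction of the decoders

*Proof of Theorem 2a.* The decoder returns any regular $B$-bit train that produces the observed counts. By Lemma 1 the presented train qualifies with probability tending to one. Theorem 1 with $d=0$ bounds the error. $\square$

*Proof of Theorem 2b.* We show that sufficiently fine rounding leaves the response unchanged. During the observation period, every firing or arrival time equals some $u_n$ plus the total delay along a walk of $O(L)$ connections. There are $N^{O(L)}$ such walks.

The firing rule, the counts, and the property of being sustaining depend only on comparisons of differences of these times with $0$, $\tau$, $r$, $t_{\min}$, $t_{\max}$, and $\beta L+\tau$. A comparison between times that derive from the same external spike does not depend on the input. By induction over the events, the outcome is therefore determined by the signs of $N^{O(L)}$ quantities $u_{n'}-u_n-c$, in which $n<n'$ and $c$ depends only on the network.

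Each difference $u_{n'}-u_n$ has density at most $\Lambda$, and rounding to $B$ bits changes it by at most $L2^{-B}$. Some sign thus changes with probability at most $2\Lambda L2^{-B}N^{O(L)}$. This tends to zero when $B$ is a sufficiently large multiple of $L\log N$. Part (a), with $\varepsilon/2$ in place of $\varepsilon$, then gives an error of at most

$$BL^{1+\varepsilon/2}/N+2^{-B}\le L^{2+\varepsilon}/N.\qquad\square$$

*Proof of Theorem 2c.* We may assume that $N\ge L^{4+2\varepsilon}$, for otherwise $E>1$. Define $\theta$ by $\theta^{k-1}=L^{-2-\varepsilon/2}$. Our choice of $k$ ensures that $L^{-\varepsilon/2}=o(\theta)$.

As in Lemma 1, the probability that two complete words agree within $2\theta$ in all their first $k-1$ coordinates is at most $L^2(4\Lambda\theta)^{k-1}\to0$. Exclude this event. By Lemma 2 and Equation S1 we may condition on a train and a frame for which $m\ge c_0N$ and the train is supported.

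Let $K$ be the count of a chain's last neuron. Lemma 3 gives

$$\mathbb E[K-1\mid a]=\sum_{n=1-k}^{L-k}p_n\,\mathbf 1\{x_n\le a\},\qquad \gamma_1\le p_n\le1. \tag{S7}$$

We decode the intervals in order. Suppose that those preceding $I_{n+k}$ are known within $\theta/8$; at the first step, $n=1-k$, there are none. Round the estimates of the finite entries among the first $k-1$ coordinates of $x_n$ to multiples $y_j$ of $\theta/8$. For these coordinates use the weight

$$w_j=\frac2\theta\left(\mathbf 1_{[y_j+\theta/2,\,y_j+\theta]}-\mathbf 1_{[y_j-\theta,\,y_j-\theta/2]}\right).$$

The integral $\int w_j(t)\mathbf 1\{x\le t\}\,dt$ equals one if $|x-y_j|\le\theta/2$. It vanishes if $|x-y_j|\ge\theta$ or $x=-\infty$. For coordinates in which $x_n$ is $-\infty$, use $w_j=\mu^{-1}\mathbf 1_{[\alpha-\mu,\alpha)}$. The integral then equals one for $x=-\infty$ and zero for $x\ge\alpha$.

Multiplication by $w(a)=\prod_{j<k}w_j(a_j)$ and integration thus remove every term of Equation S7 except the $n$th:

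$$\begin{aligned}\mathbb E\big[(K-1)\,w(a)\,\mu^{-1}\mathbf 1\{a_k\ge\beta\}\big]&=p_n,\\ \mathbb E\big[(K-1)\,w(a)\big]&=p_n(\beta+\mu-I_{n+k}).\end{aligned} \tag{S8}$$

The decoder replaces both expectations by averages over the chains and obtains $I_{n+k}$ from their ratio.

The summands have size $O(L^{3+\varepsilon/2})$ and second moment $O(L^{4+\varepsilon/2})$. Only polynomially many weights $w$ can occur. Bernstein's bound with $\lambda=\ln^2L$ shows that, with probability tending to one, all the averages err by $O(L^{2+\varepsilon/4}\ln L/\sqrt N)$.

Because $p_n\ge\gamma_1$, the new estimate errs by at most $L^{2+\varepsilon/2}/\sqrt N$. This is below $E$, and it is at most $L^{-\varepsilon/2}\le\theta/8$, so the induction continues. The chains can be listed in polynomial time, and each of the $L$ steps requires $O(N)$ arithmetic operations. $\square$

### Persistence of the network activity

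*Proof of Proposition 3.* Put

$$h=\min\left\{\frac\tau2,\frac{t_{\max}-2t_{\min}}3\right\},\qquad \kappa=\frac1{2\lceil(r+2h)/h\rceil}.$$

Divide the range of delays into pieces of length $h/2$, discarding any remainder. Fix one piece and a set of at least $\kappa N$ neurons. For each neuron, count the connections that it receives from the set with delays in the piece. These counts are independent and binomial, with means of at least $\kappa Ch/(4W)$.

For large $C$, each count is less than two with probability at most $1/32$. Half or more of the counts are then less than two with probability at most $2^N32^{-N/2}=2^{-3N/2}$. We take a union bound over all sets and pieces. With probability tending to one, for every set of at least $\kappa N$ neurons and every delay range of length $h$, at least half of the neurons receive two connections from that set with delays in that range.

Say that a *volley* occurs at $x$ if at least $\kappa N$ neurons fire in $[x,x+h]$. There is a volley at zero. Given a volley at $x$, take any

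$$y\in[x+t_{\min},\,x+t_{\max}-h]. \tag{S9}$$

At least half of the neurons receive two spikes in $[y,y+2h]$, a range of length at most $\tau$. Each of them fires at the later arrival or is refractory at that time. In both cases it fires in $[y-r,y+2h]$. By the choice of $\kappa$, a further volley occurs at some $x'\in[y-r,y+h]$.

The choice $y=x+t_{\min}+h$ gives $h\le x'-x\le t_{\min}+2h\le W-h$. The ranges in Equation S9 for successive volleys therefore overlap and cover $[t_{\min},\infty)$. Whatever the input, at least half of the neurons thus fire in $[y-r,y+2h]$ for every $y\ge t_{\min}$.

If $u_n\ge t_{\max}$, take $y=u_n-t_{\min}-2h\ge t_{\min}$. Then $[y-r,y+2h]\subseteq J_n$ because $r+2h\le W$. If $u_n<t_{\max}$, then $J_n$ contains time zero, at which every neuron fires. $\square$
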